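\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Regret Proof for Online Reinforcement Learning\\ with General Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mandal, Radanovi\'c, Gan, Singla and Majumdar bound the regret of optimistic value iteration under an arbitrary summable discount function, which models episodes of uncertain length. We give a short proof of their main theorem, for the same algorithm and with a stronger conclusion. The proof follows a single potential: the regret still to be incurred plus the exponential of the estimation error. By convexity this potential telescopes, so we need no Bernstein inequality, no variance estimate, and no recursion with growing coefficients. The products of weights and the free exponent in the original bound disappear, and the rates for polynomial and geometric discounting hold after fewer episodes. We also apply the argument when episodes stop before the effective horizon.
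\end{abstract}

\section{Introduction}
We study episodic reinforcement learning in which the reward at step $h$ has weight $\gamma(h)$. Such weights arise when the length $H$ of an episode is random and $\gamma(h)=\Pr(H\ge h)$. Mandal et al.~\cite{MRG+23} adapt the UCB-VI algorithm~\cite{AOM17} to this setting. Their main theorem bounds its regret for every summable $\gamma$.

The difficult step in this analysis is to replace the empirical transition kernel $\hat P$ by the true kernel $P$ in an expression $\hat Pd$. Here $d$ is the error of the estimated value function, which depends on the same data as $\hat P$. The usual remedy bounds $\hat Pd$ by a little more than $Pd$ and then controls how the excess builds up over an episode. We use instead
\[
\hat Pd\le \ln Pe^{d}+\tO(S/n),
\]
where $S$ is the number of states and $n$ the number of samples. After exponentiation, the quantity $e^d$ passes from one step to the next through $P$ itself, and no multiplicative loss builds up.

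\textbf{Our Contributions}: Let $A$ be the number of actions, $T$ the number of episodes, $N$ the effective horizon, and $\Gamma(h)=\sum_{j\ge h}\gamma(j)$.
\begin{itemize}
\item We prove that the algorithm of \cite{MRG+23} has regret at most $\Gamma(N)T+\Gamma(2)\,\tO(\sqrt{SATN}+S^2A)$. This implies their main theorem term by term. The only probabilistic inequalities we quote are those of Markov and Azuma--Hoeffding.
\item We recover their rates for polynomial and geometric discounting under the single condition $T\ge S^3A$.
\item Their analysis records the first $N$ transitions of every episode. We show that their general bound can fail without this assumption, and we give a bound that holds when episodes stop early.
\end{itemize}

\subsection{Related Work}
\textbf{Multiplicative Recursions}: Azar et al.~\cite{AOM17} apply Bernstein's inequality to each transition probability and obtain a recursion with factor $1+1/H$ for horizon $H$. A streamlined version is in \cite{AJKS}; see \cite{DMM25,CCF+26} for recent treatments of UCB-VI. This recursion costs a factor of the horizon in the $S^2A$ term. The proof in \cite{MRG+23} lets the factor vary with the step. It splits the next states into two classes and carries five error terms, two of them martingales, through a product of weights. Our recursion has coefficient one, one error term and one martingale. From \cite{AOM17} we keep the optimism induction and the decomposition around the optimal value function. The summation over visit counts is also standard~\cite{JOA10}.

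\textbf{Variance Arguments}: For other algorithms, Zhang et al.~\cite{ZJD21} and Lee and Oh~\cite{LO25} remove that factor of the horizon. They combine Bernstein-type concentration with a separate bound on a sum of variances. The closest argument to ours is that of \cite{LO25}, where variances are absorbed by telescoping squared values. To second order, our potential is the usual optimistic gap plus $d^2/2$, so it is an exponential counterpart of their device. With the exponential, both the Bernstein step and the variance bound become unnecessary.

\textbf{Other Related Work}: Lemma~\ref{lem:types} below is classical. It is the method-of-types bound on relative entropy~\cite[Chapter~11]{CT06} in Donsker--Varadhan dual form, and we prove it directly. Relative entropy has been used to build confidence sets in \cite{FCG10,TM18,NP20}. Exponentiated value functions are familiar from risk-sensitive control and learning~\cite{HM72,FYCW21}, where they belong to the objective. Here the exponential appears only in the analysis.

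\section{Model}\label{sec:model}
We work in the general discounting environment of \cite{MRG+23}. An MDP has a set $\calS$ of $S$ states, $A$ actions, a known reward function $r$ with values in $[0,1]$, and an unknown transition kernel $P$. For a state-action pair $z$ we write $Pf(z)=\sum_yP(y|z)f(y)$. The discount function $\gamma$ is nonnegative and summable, with $\gamma(1)=1$. It need not be monotone.

In episode $k\in[T]$ the learner follows a policy $\pi_k$ from an arbitrary state $x_{k,1}$, which may depend on earlier episodes. At step $h$ it visits the pair $z_{k,h}=(x_{k,h},a_{k,h})$ and moves to $x_{k,h+1}\sim P(\cdot|z_{k,h})$. Episodes in this environment do not terminate. Section~\ref{sec:stop} treats episodes that do.

\begin{definition}\label{def:regret}
Let $V^\pi(x)=\E_\pi[\sum_{h\ge1}\gamma(h)r(x_h,a_h)\mid x_1=x]$ and $V^\star=\sup_\pi V^\pi$, where policies may depend on the history. The regret is
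\[
\reg(T)=\sum_{k=1}^T\bigl(V^\star(x_{k,1})-V^{\pi_k}(x_{k,1})\bigr).
\]
\end{definition}

\section{Algorithm: Generalized UCB-VI}\label{sec:alg}
\paragraph{Description of the Algorithm:} We recall Algorithm~1 of \cite{MRG+23}. It takes $\delta\in(0,1)$, a parameter $\Delta$, and an index $N=N(\Delta)$ with $\Gamma(N)\le\Delta$. Its formulas presuppose that $\gamma(h)>0$ for $h\le N+1$. Put
\[
L=\ln(SATN/\delta).
\]
The algorithm records the first $N$ transitions of each episode. Let $\hat P_k(\cdot|z)$ be the empirical distribution of the transitions from $z$ recorded before episode $k$, and let $n_k(z)$ be their number. If there are none, $\hat P_k(\cdot|z)$ is uniform and, as is customary, we set $n_k(z)=1$ so that the bonus is defined.

Starting from $Q_{0,h}=\Gamma(h)/\gamma(h)$ and $V_{k,N+1}=\Delta/\gamma(N+1)$, the algorithm computes for $h=N,\dots,1$
\begin{equation}\label{eq:alg}
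Q_{k,h}=\min\Bigl\{Q_{k-1,h},\ r+\frac{\gamma(h+1)}{\gamma(h)}\hat P_kV_{k,h+1}+\frac{\Gamma(h+1)}{\gamma(h)}\,b_k\Bigr\},
\qquad b_k=\frac{3L}{\sqrt{n_k}},
\end{equation}
and $V_{k,h}(x)=\max_aQ_{k,h}(x,a)$. The policy $\pi_k$ is greedy for $Q_{k,h}$ at steps $h\le N$, with ties broken by a fixed rule. It is arbitrary afterwards.

\paragraph{Normalized Values:} Let $q_{k,h}$ and $v_{k,h}$ be $Q_{k,h}$ and $V_{k,h}$ divided by their initial value $\Gamma(h)/\gamma(h)$. They take values in $[0,1]$. At $h=N$ the second entry of the minimum in \eqref{eq:alg} is at least $\Delta/\gamma(N)\ge Q_{0,N}$, so $v_{k,N}=1$ for every $k$. For $h<N$, with $\lambda_h=\Gamma(h+1)/\Gamma(h)\in[0,1]$, the update reads
\begin{equation}\label{eq:update}
q_{k,h}=\min\bigl\{q_{k-1,h},\ (1-\lambda_h)r+\lambda_h(\hat P_kv_{k,h+1}+b_k)\bigr\},\qquad q_{0,h}=1.
\end{equation}

We compare these estimates with the true values of the problem in which every reward from step $N$ on is replaced by $1$. Set $v^\star_N=v^{\pi_k}_N=1$, and for $h<N$ define
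\begin{align*}
q^\star_h&=(1-\lambda_h)r+\lambda_hPv^\star_{h+1}, & v^\star_h(x)&=\max_aq^\star_h(x,a),\\
q^{\pi_k}_h&=(1-\lambda_h)r+\lambda_hPv^{\pi_k}_{h+1}, & v^{\pi_k}_h(x)&=q^{\pi_k}_h(x,\pi_{k,h}(x)).
\end{align*}
Then $0\le v_h^{\pi_k}\le v_h^\star\le1$. Multiplied by $\Gamma(h)$, these are the Bellman equations of the modified problem. So $\Gamma(1)v^\star_1$ is its optimal value and $\Gamma(1)v^{\pi_k}_1$ is the value of $\pi_k$ in it. The modification raises the value of every policy by an amount in $[0,\Gamma(N)]$. Therefore
\begin{equation}\label{eq:truncate}
V^\star-V^{\pi_k}\le\Gamma(N)+\Gamma(1)\,(v^\star_1-v^{\pi_k}_1).
\end{equation}

\section{Analysis}
Our main result holds for every discount function and every number of episodes.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the algorithm~\eqref{eq:alg} satisfies
\[
\reg(T)\le\Gamma(N)\,T+\Gamma(2)\Bigl(60L\sqrt{SATN}+20L^2S^2A\Bigr).
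\]
\end{theorem}

To compare this with \cite{MRG+23}, fix $\beta\ge0$ and let $t(h)=\gamma(h)\prod_{j=2}^h\bigl(1+\frac{\gamma(j)}{j^\beta\Gamma(j)}\bigr)$. The formal version of their Theorem~1 states that, with probability at least $1-\delta$,\footnote{The formal version is in their appendix; the informal one suppresses the second and fourth terms. The appendix prints $O$ in the third term, but its proof has a factor $L$ there, as we do, and the informal version has $\tO$.}
\begin{equation}\label{eq:source}
\begin{split}
\reg(T)\le{}&\frac{t(N+1)}{\gamma(N+1)}\,\Delta T
+\max_{h\in[N]}t(h)\frac{\gamma(h+1)}{\gamma(h)}\,O\bigl(\sqrt{TN\log(TN/\delta)}\bigr)\\
&+\max_{h\in[N]}t(h)\frac{\Gamma(h+1)}{\gamma(h)}\,\tO\bigl(\sqrt{SATN}\bigr)
+\max_{h\in[N]}t(h)\frac{\Gamma(h+1)^2}{\gamma(h)\gamma(h+1)}\,\tO\bigl(S^2AN^\beta\bigr).
\end{split}
\end{equation}
\emph{Theorem~\ref{thm:main} implies \eqref{eq:source} for all such $\beta$ at once.} Indeed, the first term of \eqref{eq:source} is at least $\Delta T\ge\Gamma(N)T$. Taking $h=1$ shows that the last two maxima are at least $\Gamma(2)$ and $\Gamma(2)^2/\gamma(2)\ge\Gamma(2)$, respectively. Finally, $N^\beta\ge1$.

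We next specialize the bound to the two families analyzed in \cite{MRG+23}, taking $\Delta=\Gamma(N)$.

\begin{corollary}\label{cor:poly}
Let $\gamma(h)=h^{-p}$ with $p>1$, and let $N=1+\lceil T^{1/(2p-1)}\rceil$. If $T\ge S^3A$, then with probability at least $1-\delta$,
\[
\reg(T)\le\tO\bigl((p-1)^{-1}\sqrt{SA}\;T^{p/(2p-1)}\bigr).
\]
\end{corollary}
For $1<p<2$, the corresponding result in \cite{MRG+23} has the larger factor $(p-1)^{-p/(p-1)}$ and needs $T$ of order at least $(S^3A)^{(2p-1)/(p-1)}$.

\begin{corollary}\label{cor:geom}
Let $\gamma(h)=\gamma^{h-1}$ with $0<\gamma<1$, and let $N=1+\lceil(\ln T)/(1-\gamma)\rceil$. If $T\ge S^3A$, then with probability at least $1-\delta$,
\[
\reg(T)\le\tO\bigl(\sqrt{SAT}/(1-\gamma)^{3/2}\bigr).
\]
\end{corollary}
The same rate is stated in \cite{MRG+23} for $T\ge S^3A/(1-\gamma)^4$.

\paragraph{Proof Sketch of Theorem~\ref{thm:main}:} The complete proof is in Appendix~\ref{app:main}. It uses the estimation error and the potential
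\begin{equation}\label{eq:potential}
d_{k,h}=v_{k,h}-v^\star_h,\qquad
\Phi_{k,h}=\Gamma(h)\bigl(v^\star_h-v^{\pi_k}_h+e^{d_{k,h}}-1\bigr).
\end{equation}
\begin{itemize}
\item A union bound over the possible empirical distributions gives $\hat P_kf\le\ln Pe^f+3SL/n_k$ for all $f:\calS\to[0,1]$ simultaneously.
\item Optimism gives $d_{k,h}\ge0$. By \eqref{eq:truncate}, episode $k$ then has regret at most $\Gamma(N)+\Phi_{k,1}(x_{k,1})$.
\item Convexity of the exponential gives $\Phi_{k,h}\le P\Phi_{k,h+1}+\Gamma(h+1)\,\tO(1/\sqrt{n_k}+S/n_k)$ at the greedy action. We sum this along the trajectories.
\end{itemize}

\section{Episodes That Stop Early}\label{sec:stop}
Suppose now that episode $k$ stops after $H_k$ steps, where $\Pr(H_k\ge h)=\gamma(h)$. The length is independent of the past, the starting state and the transitions, and it is not announced. Only the transitions at steps $h\le\min\{H_k,N\}$ are recorded. Regret is still as in Definition~\ref{def:regret}, so the benchmark does not know $H_k$ either.

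The bound \eqref{eq:source} can fail with this weaker feedback. Let $\varepsilon=1/(2T)$, $\gamma(2)=\gamma(3)=\varepsilon$, and $\gamma(h)=2^{3-h}\varepsilon/T$ for $h\ge4$. Take $N=4$, $\Delta=\Gamma(4)=\varepsilon/T$ and $\delta=1/4$. The MDP has four states and two actions. The starting state always leads to a second state. From there, one action leads to an absorbing state with reward $1$, and the other to an absorbing state with reward $0$. All other rewards are $0$.

The right side of \eqref{eq:source} is then $\tO(\varepsilon\sqrt T)$, which tends to zero. But with probability $(1-\varepsilon)^T\ge1/2$ every episode has length one, and the data do not depend on which action is the good one. For one of the two possibilities, at least half of the policies $\pi_k$ then prescribe the wrong action, and the regret is at least $\varepsilon T/2=1/4$.

So \eqref{eq:source} must be read in the environment of Section~\ref{sec:model}, as in its original proof. With early stopping, our argument gives the following.

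\begin{theorem}\label{thm:stop}
When episodes stop early, Theorem~\ref{thm:main} holds with $\Gamma(2)$ replaced by $R=\max_{h\le N}\Gamma(h)/\gamma(h)$.
\end{theorem}
For geometric discounting $R=1/(1-\gamma)$, so Corollary~\ref{cor:geom} is unchanged.

\section{Conclusion}
An exponential potential reduces the main theorem of \cite{MRG+23} to a Chernoff bound, a convexity inequality and a count of visits. We leave open whether the $S^2A$ term is necessary for this algorithm, and what the best rate is when episodes stop early and their lengths have heavy tails.

\appendix
\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}
If $A=1$ the regret is zero, and if $N=1$ it is at most $\Gamma(N)T$. So assume $A,N\ge2$. Then $e^L\ge2TN\ge4$ and $L\ge1$. We use the Azuma--Hoeffding inequality in the following form: martingale differences with $|\xi_i|\le B$ satisfy $\Pr(\xi_1+\dots+\xi_m>u)\le e^{-u^2/(2mB^2)}$ for all $u>0$.

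We begin with two lemmas on concentration.

\begin{lemma}\label{lem:types}
Let $\hat p$ be the empirical distribution of $n$ independent samples from a distribution $p$ on $\calS$, and let $\varepsilon>0$. With probability at least $1-(n+1)^Se^{-n\varepsilon}$,
\[
\hat pf\le\ln pe^f+\varepsilon\qquad\text{for all }f:\calS\to\mathbb R.
\]
\end{lemma}
\begin{proof}
For a fixed $f$ we have $\E e^{n\hat pf}=(pe^f)^n$, so by Markov's inequality the bound fails with probability at most $e^{-n\varepsilon}$. There are at most $(n+1)^S$ possible values of $\hat p$. For each value at which some $f$ violates the bound, choose one such $f$. Now take a union bound over this deterministic list of functions.
\end{proof}

\begin{lemma}\label{lem:event}
There is an event $\calE$ of probability at least $1-\delta/2$ on which, for all $k\in[T]$, $h\in[N]$ and $f:\calS\to[0,1]$, and at every state-action pair,
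\begin{align}
|(\hat P_k-P)v^\star_h|&\le b_k,\label{eq:fixed}\\
\hat P_kf&\le\ln Pe^f+\min\{1,3SL/n_k\}.\label{eq:uniform}
\end{align}
\end{lemma}
\begin{proof}
We always have $|(\hat P_k-P)v^\star_h|\le1$ and $\hat P_kf\le\ln Pe^f+1$. This covers unvisited pairs and the first entry of the minimum.

For each pair $z$, draw in advance an i.i.d.\ sequence from $P(\cdot|z)$, and let the $i$-th recorded transition from $z$ use its $i$-th element. Fix $z$ and $n\le TN$, and consider the empirical distribution of the first $n$ elements. The functions $v^\star_h$ are deterministic, so by Azuma--Hoeffding \eqref{eq:fixed} fails for some $h$ with probability at most $2Ne^{-9L^2/2}\le e^{-2L}$. By Lemma~\ref{lem:types}, \eqref{eq:uniform} fails with probability at most $(n+1)^Se^{-3SL}\le e^{-2L}$. A union bound over $z$ and $n$ gives $2SATNe^{-2L}=2\delta e^{-L}\le\delta/2$.
\end{proof}

The next lemma is the main step. Recall $d_{k,h}$ and $\Phi_{k,h}$ from \eqref{eq:potential}, and put
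\[
c(n)=6L/\sqrt n+\min\{1,3SL/n\}.
\]

\begin{lemma}\label{lem:step}
On $\calE$, for all $k\in[T]$, $h<N$ and $x\in\calS$, we have $d_{k,h}(x)\ge0$ and
\[
\Phi_{k,h}(x)\le P\Phi_{k,h+1}(z)+e\,\Gamma(h+1)\,c(n_k(z)),\qquad\text{where }z=(x,\pi_{k,h}(x)).
\]
\end{lemma}
\begin{proof}
Subtracting $q^\star_h$ from the second entry of the minimum in \eqref{eq:update} leaves
\[
\lambda_h\bigl(\hat P_kd_{k,h+1}+(\hat P_k-P)v^\star_{h+1}+b_k\bigr).
\]
By \eqref{eq:fixed}, the last two terms in the bracket have their sum in $[0,2b_k]$. Since $q_{0,h}=1\ge q^\star_h$ and $d_{k,N}=0$, induction forwards in $k$ and backwards in $h$ gives
\begin{equation}\label{eq:optimism}
0\le q_{k,h}-q^\star_h\le\lambda_h(\hat P_kd_{k,h+1}+2b_k)
\qquad\text{and}\qquad 0\le d_{k,h}\le1 .
\end{equation}

Now fix $k,h,x$ and abbreviate
\[
\lambda=\lambda_h,\quad c=c(n_k(z)),\quad d=d_{k,h}(x),\quad g=v^\star_h(x)-q^\star_h(z)\ge0,\quad m=\ln Pe^{d_{k,h+1}}(z).
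\]
The action is greedy, so $d+g=q_{k,h}(z)-q^\star_h(z)$. Hence \eqref{eq:optimism} and \eqref{eq:uniform} give $d+g\le\lambda(m+c)$. It follows that
\begin{equation}\label{eq:convex}
e^d+g-e\lambda c\;\le\;e^d(1+g-\lambda c)\;\le\;e^{d+g-\lambda c}\;\le\;e^{\lambda m}\;\le\;1+\lambda(e^m-1).
\end{equation}
The first inequality uses $1\le e^d\le e$, the second uses $1+u\le e^u$, and the last is convexity. Also, by the Bellman equations,
\[
v^\star_h(x)-v^{\pi_k}_h(x)=g+\lambda P(v^\star_{h+1}-v^{\pi_k}_{h+1})(z).
\]
Adding this to \eqref{eq:convex} cancels $g$ and leaves
\[
v^\star_h(x)-v^{\pi_k}_h(x)+e^d-1\le\lambda P\bigl(v^\star_{h+1}-v^{\pi_k}_{h+1}+e^{d_{k,h+1}}-1\bigr)(z)+e\lambda c .
\]
Multiply by $\Gamma(h)$ and use $\Gamma(h)\lambda=\Gamma(h+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The function $\Phi_{k,h}$ is determined before episode $k$, and $\Phi_{k,N}=0$. Since $|d_{k,h}|\le1$, it takes values in $[-\Gamma(h),3\Gamma(h)]$ whether or not $\calE$ holds. On $\calE$ we have $d_{k,1}\ge0$, so \eqref{eq:truncate} gives
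\[
\reg(T)\le\Gamma(N)T+\sum_k\Phi_{k,1}(x_{k,1}).
\]
Since $c\le7L$, Lemma~\ref{lem:step} gives $\Phi_{k,1}\le(3+7eL)\Gamma(2)\le23L\Gamma(2)$. If $T\le SAN$, then $T\le\sqrt{SATN}$ and we are done. So assume $T>SAN$, in which case $SAN\le\sqrt{SATN}$.

Summing Lemma~\ref{lem:step} along the trajectories gives, on $\calE$,
\begin{equation}\label{eq:sum}
\sum_k\Phi_{k,1}(x_{k,1})\le\sum_k\sum_{h<N}\xi_{k,h}+e\,\Gamma(2)\sum_k\sum_{h<N}c(n_k(z_{k,h})),
\end{equation}
where $\xi_{k,h}=P\Phi_{k,h+1}(z_{k,h})-\Phi_{k,h+1}(x_{k,h+1})$. The $\xi_{k,h}$ are martingale differences bounded by $4\Gamma(2)$. So their sum is at most $6\Gamma(2)\sqrt{TNL}$, except with probability at most $e^{-L}\le\delta/2$.

Let $m_z$ be the number of visits to $z$ in the last sum of \eqref{eq:sum}, so that $\sum_zm_z\le TN$. One episode contains at most $N$ of these visits. Hence at the $i$-th visit we have $n_k(z)\ge i-N$. As $c$ is decreasing, $z$ contributes at most
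\[
7LN+\sum_{n=1}^{m_z}c(n)\le7LN+12L\sqrt{m_z}+3SL\bigl(1+\ln(TN)\bigr).
\]
We have $1+\ln(TN)\le2L$, and $\sum_z\sqrt{m_z}\le\sqrt{SATN}$ by Cauchy--Schwarz. Thus the last sum in \eqref{eq:sum} is at most
\[
7LSAN+12L\sqrt{SATN}+6L^2S^2A\le19L\sqrt{SATN}+6L^2S^2A .
\]
The theorem follows because $6+19e<60$ and $6e<20$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:poly}}
\begin{proof}
Comparison with an integral gives $\Gamma(h)\le(h-1)^{1-p}/(p-1)$ for $h\ge2$. Hence $\Gamma(2)\le1/(p-1)$ and $\Gamma(N)T\le T^{p/(2p-1)}/(p-1)$. Also $\sqrt{TN}\le\sqrt3\,T^{p/(2p-1)}$, and $T\ge S^3A$ gives $S^2A\le\sqrt{SAT}$. Substitute these bounds in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:geom}}
\begin{proof}
Here $\Gamma(h)=\gamma^{h-1}/(1-\gamma)$ and $\gamma^{N-1}\le e^{-(1-\gamma)(N-1)}\le1/T$. So $\Gamma(2)$ and $\Gamma(N)T$ are both at most $1/(1-\gamma)$. Apply Theorem~\ref{thm:main} with $N\le(2+\ln T)/(1-\gamma)$ and $S^2A\le\sqrt{SAT}$.
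\end{proof}

\section{Proof of Theorem~\ref{thm:stop}}
\begin{proof}
Inequality~\eqref{eq:truncate} and Lemmas~\ref{lem:event} and~\ref{lem:step} hold with the same proofs. So does the case $T\le SAN$, because $\Gamma(2)\le R$. For $T>SAN$ and $h\le N$, define
\[
X_{k,h}=\one\{H_k\ge h\}\,\Phi_{k,h}(x_{k,h})/\gamma(h)\in[-R,3R].
\]
Then $X_{k,1}=\Phi_{k,1}(x_{k,1})$ and $X_{k,N}=0$. Let $\E_{k,h}$ denote expectation given the history up to step $h$ of episode $k$. This history includes whether that step is played and, if so, the pair $z_{k,h}$.

A played step $h$ is followed by another with probability $\gamma(h+1)/\gamma(h)$, independently of the next state. Thus, for $h<N$,
\[
\E_{k,h}X_{k,h+1}=\one\{H_k\ge h\}\,P\Phi_{k,h+1}(z_{k,h})/\gamma(h).
\]
On $\calE$, Lemma~\ref{lem:step} now gives
\[
X_{k,h}\le\E_{k,h}X_{k,h+1}+eR\,\one\{H_k\ge h\}\,c(n_k(z_{k,h})).
\]
Summing gives \eqref{eq:sum} with three changes: $R$ replaces $\Gamma(2)$, the martingale differences are $\xi_{k,h}=\E_{k,h}X_{k,h+1}-X_{k,h+1}$, and the last sum runs over played steps only. We have $|\xi_{k,h}|\le4R$, and every step in the last sum is recorded. So both sums are bounded exactly as before.
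\end{proof}

\end{document}
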